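\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\EX}{\mathbb{E}}

\title{A Two-Coin Proof That Factorial Experiments\\ Do Not Identify Single-Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorial experiments assign several treatments at once, whereas a policy often sets one treatment and leaves the others alone. \citet{duarte} showed that the effect of such a policy is not identified from factorial and observational data, even when both treatments act monotonically. This paper proves that theorem in a few lines. Let the natural treatments be fair coins $U$ and $V$, and let the outcome be the majority of the two treatments and a hidden third vote. The third votes $U$ and $1-V$ produce the same data, but average treatment effects of $1/2$ and $1$. Each model has four latent states, the fewest that positivity allows. I also derive the sharp nonparametric bounds for the combined data without linear programming, and show that the two models attain their endpoints.
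\end{abstract}

\section{Introduction}

Randomized trials are expensive, and factorial designs save resources by studying two treatments, $A$ and $B$, in one sample. The price is that every arm fixes both treatments. No arm shows what happens when $A$ is assigned and $B$ is left to its natural, possibly confounded, value. The main theorem of \citet[Theorem~2.1]{duarte} says that this missing information cannot be recovered by adding observational data and assuming that neither treatment does harm.

To see why, take Duarte's hospital setting, in which $A$ is a drug, $B$ is intensive care, and $Y$ is survival. Suppose the four treatment combinations are equally common in ordinary practice. Half of the cases are mild and survive if they receive either treatment. The other half are severe and survive only with both. In one hospital, the mild cases are the patients who would ordinarily get the drug. In another, they are the patients who would ordinarily stay out of intensive care. A factorial experiment cannot tell the hospitals apart, because it sees only the share of mild cases. Neither can their records, since in both exactly those given the drug survive. Yet an intervention on the drug alone decides the outcome for half of the patients in the first hospital and for all of them in the second.

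In this paper, I show that this example proves the whole theorem. The original argument \citep[Theorem~B.1]{duarte} uses twelve latent states with unequal weights, two outcome functions of three branches each, a separate check of monotonicity, and fourteen computed probabilities per model.\footnote{As printed, those models give $\Pr(Y_{1,0}=0)=0.10$ and $0.15$. They agree once the condition $U_y\neq0$ in the second branch of the second model is replaced by $U_y=1$.} Here both models use one monotone function, and no probability needs to be computed to see that their data agree.

Counterexamples of this kind have a history. \citet{lee} give a graphical criterion for identification from arbitrary experiments, and \citet{kivva} show that such results depend on a positivity assumption. That theory concerns unrestricted mechanisms, so it does not settle the monotone case. \citet[Section~3.1]{jeunen} give a small counterexample for joint interventions, in which one treatment causes the other. The closest construction is that of \citet[Section~4.1]{elahi}, who take $A=B=U$ for a fair coin $U$ and compare $Y=(A-B)U$ with $Y=(A-B)(1-U)$. It already contains a device that I use: replacing a latent input by another with the same law leaves the factorial distribution unchanged. Their observational distributions, however, agree because $A\neq B$ never occurs. This violates positivity, which Duarte assumes, and no model driven by one coin can satisfy it. The contribution here is the majority rule, which makes the observations agree at every treatment combination and handles both treatment levels and their contrast at once.

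Section~2 states the theorem and two strengthenings. Section~3 gives the sharp bounds, and Section~4 concludes. All proofs are in the appendix, and none relies on an outside result.

\section{Extrapolation problem}

\subsection{Non-identifiability result}

As in Duarte's formulation, $A$, $B$ and $Y$ have two levels, written $0$ and $1$. A \emph{model} consists of an unobserved random element $\omega$ and equations
\[
A=f(\omega),\qquad B=g(\omega),\qquad Y=h(A,B,\omega).
\]
Thus neither treatment causes the other, SUTVA holds, and confounding is unrestricted. Setting both treatments yields the potential outcome $Y_{a,b}=h(a,b,\omega)$. Setting only $A$ yields $Y_a=Y_{a,B}$. The average treatment effect (ATE) is $\EX(Y_1-Y_0)$. Every contrast $\Pr(Y_a=y)-\Pr(Y_{a'}=y)$ with $a\neq a'$ equals the ATE up to sign.

The \emph{observational data} are the law of $(A,B,Y)$, and the \emph{factorial data} are the four marginal laws of the $Y_{a,b}$. \emph{Positivity} means that $\Pr(A=a,B=b)>0$ for all $a,b$. \emph{Monotonicity} means that $Y_{0,B}\le Y_{1,B}$ and $Y_{A,0}\le Y_{A,1}$ almost surely. A quantity is \emph{identifiable} in a class of models if any two models in the class with the same data give it the same value.

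\begin{theorem}[\citealp{duarte}]\label{thm:main}
Consider the models that satisfy positivity and monotonicity and in which both $A$ and $B$ cause $Y$. In this class, none of $\Pr(Y_0=1)$, $\Pr(Y_1=1)$ and the ATE is identifiable from the observational and factorial data together. The same is true without monotonicity, or with only one of the two sources of data.
\end{theorem}

The proof is in Appendix~\ref{app:nonid}. Duarte calls the resulting estimation error \emph{F-bias}. If the two coins in the proof are made to agree with high probability, the same argument gives its worst-case size.

\begin{corollary}[F-bias]\label{cor:bias}
Let $\hat\theta$ be an integrable estimator of the ATE, computed from independent random samples of any sizes from the observational and factorial distributions. The supremum of its absolute bias over the class in Theorem~\ref{thm:main} is at least $1/2$. The constant estimator $1/2$ attains this value.
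\end{corollary}

\subsection{Insufficient assumptions for point identifiability}

One might hope to restore identification by requiring that the factorial experiment show no interaction. One might also ask for the strict form of positivity used in graphical identification theory \citep{kivva}, or for both treatments to be confounded in each model. None of these changes the conclusion.

\begin{theorem}\label{thm:strong}
Theorem~\ref{thm:main} remains true when the models must also satisfy all of the following:
\begin{enumerate}
\item[(i)] $\EX(Y_{1,1}-Y_{0,1})=\EX(Y_{1,0}-Y_{0,0})$;
\item[(ii)] $\Pr(A=a,B=b,Y=y)>0$ and $\Pr(Y_{a,b}=y)>0$ for all $a,b,y$;
\item[(iii)] neither $A$ nor $B$ is independent of the potential outcomes.
\end{enumerate}
\end{theorem}

Condition (i) is the no-interaction hypothesis as stated in Duarte's Theorem~B.2, so its conclusion about $\Pr(Y_a)$ extends to the ATE. It is weaker than additivity within each unit, which does identify the ATE \citep[Theorem~C.1]{duarte}. In the hospital example, mild and severe cases have interactions of opposite sign that cancel on average, a possibility familiar from \citet{greenland}.

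\section{Partial Identification}

The data still confine the effect to an interval. \citet[Theorem~3.2]{duarte} obtains it by symbolically solving a linear program in 64 variables, with sixteen expressions for each endpoint. There is a direct derivation, in the manner of the Fr\'echet bounds that \citet{robins} give for direct effects. Write
\[
p(a,b,y)=\Pr(A=a,B=b,Y=y),\quad q_{ab}=\Pr(Y_{a,b}=1),\quad x_{ab}=\Pr(Y_{a,b}=1,B=b),
\]
so that $\Pr(Y_a=1)=x_{a0}+x_{a1}$. Define
\[
L_{ab}=\max\{p(a,b,1),\ q_{ab}-\Pr(B\neq b)\},\qquad
H_{ab}=\min\{q_{ab},\ \Pr(B=b)-p(a,b,0)\}.
\]

\begin{theorem}\label{thm:bounds}
Let $p$ and $q$ be the data of some model. Over all models with these data, monotone or not, the vector $(x_{ab})$ ranges over exactly the box $\prod_{a,b}[L_{ab},H_{ab}]$. Hence the following bounds are sharp:
\[
\sum_b L_{ab}\le\Pr(Y_a=1)\le\sum_b H_{ab},\qquad
\sum_b(L_{1b}-H_{0b})\le\mathrm{ATE}\le\sum_b(H_{1b}-L_{0b}).
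\]
\end{theorem}

Each ATE bound involves four two-way choices, which accounts for the sixteen expressions.\footnote{The expansions match Duarte's lists apart from two misprints there. In the fourth lower bound for $\EX(Y_a)$, the term $\Pr(Y_{ab}=y')$ should be $\Pr(Y_{ab}=y)$. In the last lower bound for the ATE, $Y_{a_0b_1}$ should be $Y_{a_0b_0}$.} The two hospitals have $p(a,b,a)=1/4$ and $q_{ab}=(a+b)/2$. The bounds are then $[0,1/4]$ for $\Pr(Y_0=1)$, $[3/4,1]$ for $\Pr(Y_1=1)$, and $[1/2,1]$ for the ATE. The hospitals lie at opposite ends of all three intervals.

\section{Discussion}

A single-treatment effect depends on which units would naturally receive the other treatment. A factorial experiment erases that information, and observation shows each unit under only one treatment combination. Two types of unit, one needing either treatment and one needing both, are enough to exploit this gap. No counterexample can have fewer latent states than the one given here, since each state determines $(A,B)$ and positivity requires all four values of that pair.

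\section*{Supplementary material}
\appendix

\section{Non-identifiability results}\label{app:nonid}

Let $\maj$ denote the majority of three bits. Two equal votes decide it, and two opposite votes leave it to the third.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Model specification.} Let $U,V$ be independent fair bits, and put
\[
A=U,\qquad B=V,\qquad Y=\maj(A,B,T),\qquad
T=\begin{cases}U&\text{in model }M_0,\\ 1-V&\text{in model }M_1.\end{cases}
\]
Interventions on $A$ and $B$ leave the latent vote $T$ unchanged. Both models satisfy positivity because $(A,B)$ is uniform, and monotonicity because $\maj$ is nondecreasing.

\textbf{Observational data.} Since $\maj(U,V,U)=U=\maj(U,V,1-V)$, both models have $(A,B,Y)=(U,V,U)$.

\textbf{Factorial data.} Since $T$ is a fair bit in both models, $Y_{a,b}=\maj(a,b,T)$ has the same law in both. Its mean is $(a+b)/2$, so each treatment causes $Y$ at either level of the other.

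\textbf{Single-treatment quantities.} In $M_1$ we have $Y_a=\maj(a,V,1-V)=a$. In $M_0$ we have $Y_0=\min(U,V)$ and $Y_1=\max(U,V)$. Therefore
\[
\bigl(\Pr(Y_0=1),\ \Pr(Y_1=1),\ \mathrm{ATE}\bigr)=
\begin{cases}(1/4,\ 3/4,\ 1/2)&\text{in }M_0,\\ (0,\ 1,\ 1)&\text{in }M_1,\end{cases}
\]
and all three quantities differ. The pair remains a counterexample if an assumption or a source of data is dropped.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Fix $0<\varepsilon<1$. In the same construction, obtain $V$ by flipping $U$ with probability $\varepsilon$, independently of $U$. Both bits are fair and positivity holds, so the two models again belong to the class and have the same data. The ATE is $\Pr(U\neq V)=\varepsilon$ in $M_0$ and $1$ in $M_1$. As $\EX\hat\theta$ is the same in both, the absolute bias is at least $(1-\varepsilon)/2$ in one of them. Let $\varepsilon\to0$. Monotonicity places the ATE in $[0,1]$, so the constant $1/2$ has absolute bias at most $1/2$.
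\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Take $U,V$ independent again. By an independent random choice, let $T=1-V$ with probability $\lambda\in(0,1)$ and $T=U$ otherwise. This mixture of $M_0$ and $M_1$ has their common data, which satisfy (i), and
\[
\Pr(Y_0=1)=\frac{1-\lambda}{4},\qquad \Pr(Y_1=1)=\frac{3+\lambda}{4},\qquad \mathrm{ATE}=\frac{1+\lambda}{2}.
\]
The covariances of $Y_{1,0}=T$ with $A$ and $B$ are $(1-\lambda)/4$ and $-\lambda/4$, which gives (iii).

Now, independently and with probability $1/2$, replace a unit's outcome function by a fresh fair bit that ignores the treatments. This preserves monotonicity and gives (ii), and the data still do not depend on $\lambda$. The mean $r$ of each potential outcome becomes $1/4+r/2$, and the two covariances are halved. Hence (i) and (iii) persist, both treatments still cause $Y$, and any two values of $\lambda$ disagree on all three quantities.
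\end{proof}

\section{Partial identification results}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Fix $(a,b)$ and split the population into the events
\[
E_1=\{A=a,B=b\},\qquad E_2=\{A\neq a,B=b\},\qquad E_3=\{B\neq b\}.
\]
On $E_1$ we have $Y_{a,b}=Y$. So the parts of $\{Y_{a,b}=1\}$ inside $E_1,E_2,E_3$ have probabilities $p(a,b,1)$, $x_{ab}-p(a,b,1)$ and $q_{ab}-x_{ab}$. Consequently
\begin{equation}\label{eq:box}
0\le x_{ab}-p(a,b,1)\le\Pr(E_2),\qquad 0\le q_{ab}-x_{ab}\le\Pr(E_3),
\end{equation}
which is equivalent to $L_{ab}\le x_{ab}\le H_{ab}$.

Conversely, take any four numbers $x_{ab}$ satisfying \eqref{eq:box}. Draw $(A^*,B^*,Y^*)$ from $p$, and define the events above with $A^*,B^*$ in place of $A,B$. For each $(a,b)$, let $Z_{ab}=Y^*$ on $E_1$. On $E_2$ and $E_3$, let $Z_{ab}$ be a fresh coin with success probability
\[
\frac{x_{ab}-p(a,b,1)}{\Pr(E_2)}\qquad\text{and}\qquad\frac{q_{ab}-x_{ab}}{\Pr(E_3)},
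\]
respectively, ignoring null events. Let $\omega$ collect all these variables, and set $A=A^*$, $B=B^*$ and $h(a,b,\omega)=Z_{ab}$. Then $Y=Y^*$, so the observational law is $p$. Adding the three parts gives $\Pr(Y_{a,b}=1)=q_{ab}$, and adding the first two gives $\Pr(Y_{a,b}=1,B=b)=x_{ab}$. Every point of the box is therefore attained, and the bounds follow from $\Pr(Y_a=1)=x_{a0}+x_{a1}$.
\end{proof}

\end{document}
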